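# Büchi Complementation for All Countable Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** On ω-words, Büchi automata can be complemented at exponential cost, have an easy emptiness problem, and capture monadic second-order logic (MSO). Much less is known for words indexed by other countable linear orders. The automata of Bruyère and Carton can be complemented on scattered words by algebraic means, but they are not closed under complement on arbitrary countable words. We extend them by *dense transitions*. The resulting automata are closed under complement on all countable words, capture MSO, and have a polynomial-time emptiness test. Let $m$ be the number of states plus the total size of the limit sets listed in an automaton. A complement with $2^{O(m^6)}$ states always exists, and $2^{\Omega(m^2)}$ states can be necessary. On countable scattered words, a rank-based construction yields a Bruyère–Carton automaton with $2^{O(m\log m)}$ states, which is optimal up to the constant in the exponent. The bounds count the states of the complement, not its transitions, and the lower bounds use growing alphabets.

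## 1. Introduction

Complementation is the step that turns automata into a decision procedure for a logic. For ω-words its cost is well understood. Büchi's construction [Büc62] was doubly exponential, and Safra [Saf88] and Michel [Mic88] established the order $2^{\Theta(n\log n)}$. Rank-based constructions [Kla91, KV01, FKV06] then approached Yan's lower bound [Yan08], until Schewe [Sch09] met it up to a quadratic factor.

Büchi did not stop at ω. He added limit transitions and proved complementation for countable ordinals [Büc65]. Bruyère and Carton [BC07] extended his automata to arbitrary linear orders, and Rispal and Carton [RC05] proved closure under complement on countable *scattered* orders, those that contain no copy of $\mathbb Q$. Colcombet [Col10] gave a second proof. Both proofs pass from the automaton to a finite semigroup and back. We know of no singly exponential bound for these or any other constructions.

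On arbitrary countable orders, closure under complement fails. An automaton can check that its input is not scattered, but none can check that it is [BBCR10]. MSO remains decidable there, by tree automata [Rab69] or by the composition method [She75], and Carton, Colcombet, and Puppis [CCP18] characterised it algebraically. To our knowledge, no word automata with the same expressive power have been found.

We give such automata and bound the cost of complementing them. They have one new kind of transition, which restricts the states that a run may take along a Cantor set of cuts. We call the automata of Bruyère and Carton, which impose no such restriction, *plain*. The *weight* of an automaton is its number of states plus the total size of the limit sets that it lists.

**Theorem 1.1.** *Let $\mathcal A$ be an automaton with $n\ge2$ states and weight $m$.*

1. *One can construct an automaton with $2^{O(m^2n^4)}$ states that accepts exactly the countable words rejected by $\mathcal A$. For some plain automata, $2^{\Omega(m^2)}$ states are necessary.*
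2. *One can construct a plain automaton with $2^{O(m\log n)}$ states that accepts a countable scattered word if and only if $\mathcal A$ rejects it. For some plain automata, $2^{\Omega(m\log m)}$ states are necessary.*
3. *Automata and MSO define the same languages of countable words, and emptiness of automata is decidable in polynomial time.*

Thus limits of any countable nesting depth cost, up to the constant in the exponent, no more than a single ω-limit, whereas dense orders provably cost more.

Our starting point is the construction of [Sch09]. We use the ranks of [Kla91, KV01], the observation of [FKV06] that odd ranks can be kept inhabited, and Schewe's ideas of testing even ranks individually and of lowering ranks only when necessary. The new difficulty is that every limit needs its own ranking, and limits can be nested without bound. We show that linearly many nested sets of states serve all limits of one kind at once. For dense orders, we combine this with Shelah's homogeneous shuffles [She75] and a theorem of Jecker on Boolean matrices [Jec21]. The lower bounds adapt Yan's pumping argument [Yan08].

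After the preliminaries, we treat scattered words in Section 3 and extend the construction to all countable words in Section 4. Section 5 deals with emptiness and logic.

## 2. Preliminaries

### 2.1 Words and Cuts

A *word* $w$ is a map from a countable linear order to a finite alphabet. A *cut* is an initial segment of this order. The cuts form a complete linear order $K$, which is compact and second countable in the order topology. We write $w[c,d]$ for the factor between two cuts.

A cut $c$ is a *left limit* if it is not the first cut and has no predecessor. In this case, "near $c$" means on some interval $(d,c)$ with $d<c$. The *left limit set* at $c$ of a map with finite range consists of the values taken cofinally below $c$. Right limits are defined symmetrically.

Let $V\subseteq K$ be *perfect*, that is, nonempty, closed, and without isolated points.

- A *left point* of $V$ is a limit of smaller points of $V$, and a *right point* is a limit of larger ones. An *inner point* is both.
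- A *block* is an interval $[a,b]$ between consecutive points of $V$. It begins at a left point and ends at a right point.
- A *portion* is a set $V\cap[c,d]$ for inner points $c<d$. It is again perfect.
- The *hull* of $V$ is $[\min V,\max V]$.

The blocks are disjoint, are ordered like $\mathbb Q$, and contain all letters of the hull. Hence scattered words have no perfect sets. Every neighbourhood of a point of $V$ contains the hull of a portion. Every cut of the hull other than $\min V$ is a left point or lies in $(a,b]$ for a block $[a,b]$. Conversely, nonempty factors indexed by $\mathbb Q$ are the blocks of a perfect set.

**Lemma 2.1.**

*(a) Suppose that every $c$ in a set of left limits comes with a cut $d_c<c$. Then the set is covered by pairwise disjoint intervals $(a,b]$, each contained in some $(d_c,c]$.*

*(b) Suppose that every cut lies in at most $N$ members of a family of nonempty intervals $(l,r)$. Then the members can be given $2N$ names such that equally named members have disjoint intervals $(l,r]$.*

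*Proof.* (a) Countably many intervals $(d_c,c)$ cover the union of all of them. The cuts $c$ outside this union have disjoint intervals $(d_c,c]$, so there are only countably many of them. Enumerate the resulting countable cover by half-open intervals, and subtract from each member the earlier ones. Each difference is a finite union of disjoint half-open intervals.

(b) Finitely many members with the same right end share a cut. So each cut lies in at most $2N$ intervals $(l,r]$. Finite subfamilies can be named greedily, and compactness gives the claim. ∎

Call a family of closed intervals *inductive* if it satisfies the following conditions.

- It contains all intervals with at most two cuts.
- It is closed under subintervals and concatenation.
- It contains $[a,b]$ whenever $b$ is a left limit and it contains $[a,d]$ for all $d\in[a,b)$, and symmetrically for right limits.

**Lemma 2.2.** *An inductive family contains $K$, or there is a perfect set such that the family contains all its blocks but the hull of none of its portions.*

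*Proof.* Let $V$ be the closed set of cuts that have no neighbourhood in the family. If $(a,b)$ avoids $V$, then its closed subintervals belong to the family by compactness, and hence so does $[a,b]$. Therefore $V$ has no isolated point. If $V$ is empty, the family contains $K$. Otherwise $V$ is as required. ∎

### 2.2 Automata

An *automaton* $\mathcal A$ has a finite set $Q$ of states, initial states $Q_0$, final states $F$, and four kinds of transitions:

- successor transitions $(p,a,q)$, where $a$ is a letter,
- left limit transitions $S\to q$,
- right limit transitions $q\to S$, and
- dense transitions $(S,X,X')$.

Here $p,q\in Q$ and $X,X'\subseteq S\subseteq Q$. The sets $S$ in limit transitions are the left and right *limit sets* of $\mathcal A$.

For a map $\rho$ from $K$ to a finite set, the *trace* of a perfect set $V$ is the triple $(S,U,U')$ of the sets of values that $\rho$ takes on the hull, on the left points, and on the right points of $V$. We call $V$ *uniform* if all its portions have the same trace as $V$. Every perfect set has a uniform portion, namely any portion with a minimal trace.

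A *run* is a map $\rho:K\to Q$ with the following properties.

1. It follows a successor transition across every letter.
2. At a left limit $c$ with left limit set $S$, there is a transition $S\to\rho(c)$, and symmetrically at right limits.
3. For every uniform perfect set with trace $(S,U,U')$, there is a dense transition $(S,X,X')$ with $U\subseteq X$ and $U'\subseteq X'$.

A word is accepted if some run on it starts in $Q_0$ and ends in $F$. A run with all states in $S$ is an *$S$-run*.

At a left point of a uniform set with trace $(S,U,U')$, the left limit set is $S$, and symmetrically at right points. We may therefore assume that every dense transition satisfies $X\cap X'\neq\emptyset$, that $S\to p$ for all $p\in X$, and that $q\to S$ for all $q\in X'$.

An automaton is *plain* if it allows $(S,S,S)$ for every limit set $S$. Condition 3 is then vacuous, and we obtain the automata of [BC07]. The *weight* is
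$$m=|Q|+\sum_{\text{limit sets }S}|S|+\sum_{\text{dense transitions }(S,X,X')}|S| .$$
For a plain automaton, the last sum is at most the preceding one.

### 2.3 Combining Runs

Runs can be restricted to factors and concatenated. An increasing ω-chain of runs can be closed by a suitable limit transition. In each case, Condition 3 holds because it can be checked on any portion.

The *outline* of a run consists of its first state, its set of states, and its last state. The *type* of a word is the set of outlines of its runs.

**Lemma 2.3.** *In a run on a product $\prod_i u_i$ of nonempty words, replace the part on each $u_i$ by a run with the same outline on a nonempty word $u_i'$. The result is a run on $\prod_i u_i'$ with the same outline. In particular, the type of a product is determined by the sequence of the types of its factors.*

*Proof.* Call the cuts that are not interior to a factor the skeleton. The skeleton is unchanged, and so is the set of states between any two of its cuts. Each one-sided limit is taken within a factor or along the skeleton, so Condition 2 holds. A uniform perfect set either has a portion within a factor, or lies in the skeleton and is uniform with the same trace for the old run. ∎

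**Lemma 2.4.** *Let $(S,X,X')$ be a dense transition. Consider a finite nonempty set of $S$-runs from $X$ to $X'$ on nonempty words, which together visit all of $S\setminus(X\cap X')$. Let $u$ be a product of their words over $\mathbb Q$ in which each run is assigned a dense set of indices. Then $u$ has a run with outline $(q,S,p)$ for all $q\in X'$ and $p\in X$.*

*Proof.* Let $V$ be the perfect set whose blocks are the factors. Use the given runs on the blocks, and $q$ and $p$ at the two ends. At the inner points use states of $X\cap X'$, each of them densely. All limits along $V$ have limit set $S$, so Condition 2 holds. A uniform perfect set either has a portion within a block, or lies in $V$ and is allowed by $(S,X,X')$. ∎

## 3. Efficient Complementation on Scattered Words

The complement automaton guesses sets of states that no run can leave. Such a promise is easy to check across a letter. At a limit, the automaton must also know where a run can lie that visits all states of a limit set cofinally. Ranks provide this information.

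### 3.1 Construction

A *register* $x$ has a domain $Q_x\subseteq Q$. A *label* gives each register a left value $x^-\subseteq Q_x$, a right value $x^+\subseteq Q_x$, and possibly a *flag*. If $x$ is not flagged, we require $x^-\subseteq x^+$.

Given a labelling of the cuts, $x$ *claims* an interval $[c,d]$ with $c<d$ if $x$ is not flagged in $(c,d)$. A $Q_x$-run on $w[c,d]$ *violates* this claim if it starts in $x^+(c)$ and ends outside $x^-(d)$. A labelling is *valid* if no run violates a claim. A run is *obedient* on an interval if it violates no claim within that interval.

The *mirror image* of a definition is obtained by reversing the word and the automaton and replacing $(x^-,x^+)$ by $(Q_x\setminus x^+,Q_x\setminus x^-)$. This maps violations to violations.

We use the following registers.

- The register $\mathit{reach}$ has domain $Q$. It is never flagged, and its two values are equal.
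- Every left limit set $S$ has *rank registers* $\mathit{lo}_j,\mathit{mid}_j,\mathit{hi}_j$ with domain $S$, for $1\le j\le 12|S|+2$. For each of the three sorts and each sign, we require that the values form a chain under inclusion as $j$ varies.
- Every right limit set has the mirror images of these registers.

Let $\Lambda$ be a set of labels. A register is *stable* in $\Lambda$ if no label of $\Lambda$ flags it. A *cell* $C$ of a left limit set $S$ declares each stable rank register of $S$ to be *inside* or *outside*. For $\mu\in\Lambda$, it determines the set
$$C(\mu)=\Big(S\cap\bigcap_{x\text{ inside}}x^-(\mu)\Big)\setminus\bigcup_{x\text{ outside}}x^+(\mu).$$
The cell is *dead* if one of the following holds.

- **(D1)** Some state of $S$ lies in $C(\mu)$ for no $\mu\in\Lambda$.
- **(D2)** Some rank register $x$ of $S$ is not stable, satisfies $C(\mu)\subseteq x^+(\mu)$ for all $\mu\in\Lambda$ that flag it, and satisfies $C(\mu)\cap x^-(\mu)=\emptyset$ for some $\mu\in\Lambda$.

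These two conditions play the roles of odd ranks and of the cut-point test.

**Construction:** The plain automaton $\mathcal C$ has the labels as its states. A label is initial if $Q_0\subseteq\mathit{reach}$, and final if $\mathit{reach}\cap F=\emptyset$.

- $(\mu,a,\mu')$ is a transition if, for every register $x$, all $a$-successors in $Q_x$ of states in $x^+(\mu)$ lie in $x^-(\mu')$.
- $\Lambda\to\mu$ is a transition if both of the following hold.
  - **(L1)** Every rank register $x$ of a left limit set that is not stable in $\Lambda$ has $x^-(\mu)=Q_x$.
  - **(L2)** Let $y$ be any register that is stable in $\Lambda$, and let $S\to q$ be a transition of $\mathcal A$ with $S\cup\{q\}\subseteq Q_y$. If some cell $C$ of $S$ is not dead and $C(\mu')\cap y^+(\mu')\ne\emptyset$ for some $\mu'\in\Lambda$, then $q\in y^-(\mu)$.
- The right limit transitions are the mirror images.

### 3.2 Correctness

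Lemmas 3.1 to 3.3 hold for all countable words. They also remain true when further registers are added, as they will be in Section 4.

**Lemma 3.1.** *Label the cuts by a run of $\mathcal C$, and let $\rho$ be a run of $\mathcal A$ on the same word. The intervals on which $\rho$ is obedient form an inductive family.*

*Proof.* Single letters are covered by the successor transitions. Concatenation is covered by the inclusion $x^-\subseteq x^+$ at unflagged cuts. By symmetry, it remains to consider a left limit $c$ such that $\rho$ is obedient on $[a,d]$ for all $d\in[a,c)$. Let $S$ and $\Lambda$ be the left limit sets of the two runs at $c$.

Let $x$ be a stable rank register of $S$. Near $c$, once $\rho$ is in $x^+$, it is in $x^-$ at all later cuts. Hence $\rho$ eventually stays in $x^-$, or eventually stays outside $x^+$. These choices define a cell $C$ that contains $\rho$ near $c$. Since $\rho$ visits all of $S$ cofinally, (D1) fails for $C$.

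Suppose that (D2) holds with a register $x$. Near $c$, choose a cut that flags $x$, and a later cut $d$ with $C(d)\cap x^-(d)=\emptyset$. Then $\rho(d)\notin x^-(d)$. Let $d'$ be the supremum of the cuts below $d$ that flag $x$. By (L1), $d'<d$, so $x$ claims $[d',d]$. If $d'$ flags $x$, then $\rho(d')\in x^+(d')$ by (D2). Otherwise, $x^+(d')\supseteq x^-(d')=S$ by (L1). In both cases $\rho$ violates the claim, a contradiction. So $C$ is not dead.

Now let a register $y$ claim $[d,c]$ with $a\le d$, and assume that $\rho$ starts in $y^+(d)$ and stays in $Q_y$. Then $y$ is stable and $\rho$ lies in $y^+$ near $c$. Rule (L2) gives $\rho(c)\in y^-(c)$. ∎

A *fair run towards* a left limit $c$ is an increasing ω-chain of $S$-runs whose ends converge to $c$ and which visits every state of $S$ cofinally.

**Lemma 3.2.** *For every word and every left limit set $S$, the rank registers of $S$ can be given valid values that satisfy the chain requirement, (L1), and the following property. If $c$ is a left limit and $C$ is a cell of $S$ that is not dead for the left limit set of labels at $c$, then for all $d$ near $c$, every state of $C(d)$ starts a fair run towards $c$.*

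*Proof.* An *invariant* on an interval assigns subsets of $S$ to its cuts such that every $S$-run that starts in these sets stays in them. A *band* consists of a nonempty interval $I=(l,r)$ and two invariants $L\subseteq H$ on $I$. We write $B=H\setminus L$. An $S$-run that starts in $H$ and ends outside $L$ lies in $B$ throughout, and we call it a *$B$-run*.

We use four kinds of bands.

- An *even* band is subject to no condition.
- In a *passable* band, there is a $B$-run from $c$ to $d$ for all $c\le d$ in $I$.
- In a *live* band, every $B(c)$ is nonempty, and each of its states starts a $B$-run to every later cut of $I$.
- In an *odd* band, every $B(c)$ is nonempty, and some state of $S$ lies in none of them.

*Step 1: a tree of bands.* The root is the even band with $L=\emptyset$ and $H=S$ on $K$ without its two ends. (If this interval is empty, there is no left limit and we need no bands.) Each band that is not odd receives pairwise disjoint *splitting intervals* $(a,b]\subseteq(l,r]$. Each of these carries an invariant $Y$ on $(a,b)$ with $L\subseteq Y\subseteq H$. If $(a,b)$ is nonempty, it yields a lower child $Y\setminus L$ and an upper child $H\setminus Y$.

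*Even bands.* Call a cut *free* if a $B$-run in $I$ starts before it and ends after it. The free cuts form an open set. Let $(l',r')$ be a maximal interval of free cuts. For $a\in(l',r')$, let $t(a)$ be the supremum of the ends of the $B$-runs that start at $a$. Then $a<t(a)\le r'$.

Choose $a_0\in(l',r')$, and put $a_{i+1}=t(a_i)$ as long as $a_i<r'$. This sequence reaches $r'$ or converges to it. Indeed, a smaller limit would be free, and a run through it would carry some $t(a_i)$ beyond it. We take all $(a_i,a_{i+1}]$ as splitting intervals. By Lemma 2.1(a), we also cover the left limits in $(l',a_0]$ by disjoint intervals $(a,b]$, with $l'<a<b\le a_0$, that are crossed by $B$-runs.

On each of these intervals, including its right end if that lies in $I$, let $Y$ consist of $L$ and the states reachable by $S$-runs from $H(a)$ at $a$. The lower child is passable, and the upper child is declared even.

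*Passable bands.* The only splitting interval is $(l,r]$. Call a state of $B(d)$ a *survivor* if it starts a $B$-run to every later cut of $I$. Let $Y$ be $H$ without the survivors. This is an invariant, because a state of $H$ that reaches a survivor is itself a survivor. Since $S$ is finite, there is a survivor at every cut, and each survivor reaches a survivor at every later cut. So the upper child is live. The lower child is declared even.

*Live bands.* Call a left limit $c\in(l,r]$ *unfair* if there are $d\in(l,c)$, $p\in B(d)$, and $s\in S$ such that no $B$-run from $p$ at $d$ reaches $s$ within $(d,c)$. On $(d,c)$, let $Y$ consist of $L$ and the states reachable from $p$ at $d$. Then $Y\setminus L$ is odd. Lemma 2.1(a) gives splitting intervals that cover all unfair cuts, and we use restrictions of these invariants on them. The upper children are declared even. If $c$ is not unfair, then concatenating $B$-runs gives a fair run towards $c$ from every state of $B$ at every earlier cut of $I$.

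*Step 2: counting.* Fix a cut $d$ and a band with $d\in I$ and $|B(d)|=k$. The number of bands in its subtree whose interval contains $d$ is at most
$$6k+1,\qquad 6k-1,\qquad 6k-3,\qquad 6k-5$$
if the band is even, passable, live, or odd, respectively. This follows by induction on these numbers. The widths of two children add up to $k$, only even bands can have width $0$, and in each case the bounds for the two children add up to one less than the bound for the parent.

Thus every cut lies in at most $6|S|+1$ bands. We name the bands by Lemma 2.1(b).

*Step 3: the registers.* By default, a register is flagged and both of its values are $S$. A band with name $j$ overrides the default as follows.

On $I$, the registers $\mathit{lo}_j$ and $\mathit{hi}_j$ are unflagged, with $\mathit{lo}_j^-=L$, $\mathit{hi}_j^+=H$, and
$$\begin{aligned}
\mathit{lo}_j^+(d)&=\{p\in S\mid\text{every $S$-run from $p$ at $d$ to a later cut of $I$ ends in }L\},\\
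\mathit{hi}_j^-(d)&=\{q\in S\mid\text{some $S$-run from $H$ at an earlier cut of $I$ ends in $q$ at }d\}.
\end{aligned}$$
At $l$, their right values are $\emptyset$.

For each splitting interval $(a,b]$, the register $\mathit{mid}_j$ is unflagged on $(a,b)$, with both values $Y$. If the band is even, its right value at $a$ is $H(a)$, and its left value at $b$ is $Y(b)$ provided that $b\in I$. If the band is not even, its right value at $a$ is $\emptyset$.

Every claim either lies within the closure of one of these intervals, where it holds by definition, or ends in the left value $S$. So the values are valid. A left value other than $S$ occurs only in an interval $(l,r]$ or $(a,b]$ whose interior is unflagged, which gives (L1).

The bands that contain a cut $d$ form a finite binary tree. Their boundaries are linearly ordered by inclusion, consistently on the common part of any two of their intervals. Each value of a $\mathit{mid}_j$ at $d$ is $\emptyset$, is $S$, is such a boundary, or lies between the two boundaries of a leaf. The values $\mathit{lo}_j^+(d)$ and $\mathit{hi}_j^-(d)$ depend monotonically on $L$ and $H$ arbitrarily close to $d$, except that they are $S$ and $\emptyset$, respectively, when $I$ has no later or no earlier cut. This gives the chain requirement.

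*Step 4: the cells.* Let $C$ be a cell at $c$ that is not dead. We descend the tree, maintaining that $c\in(l,r]$ and that $C\subseteq B$ near $c$. If $c$ lies in a splitting interval, then $\mathit{mid}_j$ is stable, and $C$ lies in one of the two children. By Step 2, we arrive at a band in which $c$ lies in no splitting interval.

This band is not passable, and by (D1) it is not odd. Suppose that it is even. The registers $\mathit{lo}_j$ and $\mathit{hi}_j$ are stable. The cell declares $\mathit{lo}_j$ outside and $\mathit{hi}_j$ inside, since otherwise it would be empty near $c$. Hence, near $c$, every state of $C(d)$ lies on a $B$-run that starts before $d$ and ends after $d$. Moreover, $C\subseteq\mathit{mid}_j^+$ wherever $\mathit{mid}_j$ is flagged near $c$. There are two cases.

- Cuts that are not free are cofinal below $c$. At these cuts $C$ is empty and $\mathit{mid}_j$ is flagged.
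- Otherwise, as all free left limits are covered, $c$ is the limit of an infinite sequence $a_0<a_1<\cdots$ from Step 1. The register $\mathit{mid}_j$ is flagged at each $a_{i+1}$. For large $i$, its left value there is disjoint from $C$, since a common state would extend a $B$-run from $a_i$ beyond $t(a_i)$.

In both cases (D2) holds, a contradiction. So the band is live and $c$ is not unfair, which proves the lemma. ∎

**Lemma 3.3.** *Every valid labelling whose rank registers are given by Lemma 3.2 and its mirror image satisfies the successor and limit transitions of $\mathcal C$.*

*Proof.* The successor transitions express validity across one letter, and (L1) holds by Lemma 3.2. Suppose that the premise of (L2) holds at $c$. Arbitrarily near $c$ there are a cut $d$ and a state in $C(d)\cap y^+(d)$. This state starts a fair run towards $c$, which can be closed by $S\to q$. As $y$ claims $[d,c]$, validity gives $q\in y^-(c)$. Right limits are symmetric. ∎

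**Corollary 3.4.** *$\mathcal C$ accepts a scattered word if and only if $\mathcal A$ rejects it.*

*Proof.* If $\mathcal A$ rejects the word, let $\mathit{reach}$ hold the states reachable from $Q_0$ and apply Lemma 3.3. If $\mathcal C$ accepts a scattered word, then every run of $\mathcal A$ is obedient on $K$ by Lemmas 3.1 and 2.2. A run from $Q_0$ therefore ends in $\mathit{reach}$, and thus outside $F$. ∎

### 3.3 Complexity

**Theorem 3.5.** *$\mathcal C$ has $2^{O(m\log n)}$ states.*

*Proof.* A chain of $N$ named subsets of $S$ is determined by an ordering of $S$ and the $N$ cardinalities. So there are at most $|S|!\,(|S|+1)^N$ such chains. Each left or right limit set contributes six chains and $3N$ flags, where $N=12|S|+2$. The register $\mathit{reach}$ contributes a factor $2^n$. ∎

**Theorem 3.6.** *For every $k\geq2$, there is a plain automaton of weight $O(k)$ such that every automaton that complements it on ω-words has at least $k!$ states.*

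*Proof.* The states are the initial states $1,\dots,k$, a state $f$, and a final state $z$. The only limit transition is $\{1,\dots,k,f\}\to z$. Every permutation $\pi$ of $\{1,\dots,k\}$ is a letter that acts as $\pi$. For $i\ge2$, the letters $d_i$ and $d_i'$ fix $1,\dots,k$, and in addition lead from $i$ to $f$ and from $f$ to $i-1$, respectively. The word $D=d_kd_k'\cdots d_2d_2'$ leads from $i$ exactly to the states $j\le i$, and it does so through $f$ if and only if $j<i$.

Let $\gamma$ be a $k$-cycle, and put $v=\gamma^k\prod_\pi(\pi\,\pi^{-1}D)$. The word $v^\omega$ is rejected, because every visit to $f$ lowers the state for good.

Consider an accepting run on $v^\omega$ of a complement with fewer than $k!$ states. In each copy of $v$, it has the same state at two of the cuts between a letter $\pi$ and its inverse. Repeat the factor between these two cuts in every copy. By Lemma 2.3, the complement accepts the new word.

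Each new copy contains a factor $\pi'\pi^{-1}D$ with $\pi'\ne\pi$. Its first two letters raise some state $i$, and $D$ returns it to $i$ through $f$. The same $i$ works for infinitely many copies. Every copy also has a run from $i$ to $i$, and all these runs visit $1,\dots,k$ on $\gamma^k$. Hence the original automaton accepts the new word as well, a contradiction. ∎

Together with Corollary 3.4, these two theorems prove Theorem 1.1(2).

## 4. Complementation on All Countable Words

On a word that is not scattered, the checks of $\mathcal C$ can be circular. A run may violate claims densely along a perfect set, with each violation made possible by the others. We use dense transitions to exclude this.

### 4.1 Construction

We add $2(3mn^2+1)$ *names* to the construction. For each name, a label has three bits, *span*, *entry*, and *exit*. A label is *marked* for this name if both entry and exit are set.

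For each name and each dense transition $(S,X,X')$ of $\mathcal A$, we add *forward probes* indexed by $i\in S\cup\{0\}$, where $0$ is a fresh symbol. A probe consists of registers $f^i$ and $f^i_s$, for $s\in S$, all with domain $S$. It has a set of *sources* in each label.

- For $p\in S$, the registers of probe $p$ are flagged exactly when span is not set. The state $p$ is its source in marked labels.
- The registers of probe $0$ are flagged exactly when span is not set or the label is marked. The states of $X$ are its sources in labels with the entry bit.

There are no other sources. We require that the sources lie in the right value of $f^i$. We also require, for left and for right values, that $s\in f^i$ implies $s\in f^i_s$.

We write $f^i(\mu)$ and $f^i_s(\mu)$ for the left values. The requirements give the following property.

**(P)** Let an obedient $S$-run on $w[c,d]$, with $c<d$, start in a source of probe $i$, and let this probe be unflagged in $(c,d)$. Then the run ends in $f^i(d)$, and it ends in $f^i_s(d)$ for every state $s$ that it visits.

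*Backward probes* are the mirror images, with entry and exit, and $X$ and $X'$, exchanged. Their sources are called *targets*. We write $g^i(\mu)$ and $g^i_s(\mu)$ for the complements in $S$ of their right values.

Let $(\Lambda,U,U')$ be a triple of sets of labels with $U,U'\subseteq\Lambda$. It *anchors* $(S,X,X')$ if every register $y$ that is stable in $\Lambda$ and has $S\subseteq Q_y$ satisfies
$$X\subseteq y^-(\mu)\ \text{ for all }\mu\in U,\qquad\text{or}\qquad X'\cap y^+(\mu)=\emptyset\ \text{ for all }\mu\in U'.$$

For a given name, put
$$\begin{aligned}
\mathit{In}&=\{(i,s)\mid f^i_s(\mu)\cap X'\ne\emptyset\text{ for some }\mu\in U'\},\\
\mathit{Out}&=\{(i,s)\mid g^i_s(\mu)\cap X\ne\emptyset\text{ for some }\mu\in U\},\\
\mathit{Via}&=\{p\in S\mid(p,p)\in\mathit{In}\cap\mathit{Out}\}.
\end{aligned}$$
The triple *refutes* $(S,X,X')$ if, for some name, span is set throughout $\Lambda$, entry throughout $U$, exit throughout $U'$, and one of the following holds.

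- **(R1)** Some $s\in S\setminus(X\cap X')$ satisfies $(i,s)\notin\mathit{In}\cup\mathit{Out}$ for all $i\in\mathit{Via}\cup\{0\}$.
- **(R2)** $\mathit{Via}=\emptyset$, and for some $\mu\in\Lambda$ the sets $f^0(\mu)\cup X_\mu$ and $g^0(\mu)\cup X'_\mu$ are disjoint. Here $X_\mu$ and $X'_\mu$ are the sources and the targets of the probes with index $0$ in $\mu$.

**Construction:** The automaton $\mathcal D$ has the extended labels as its states. Its initial states, final states, successor transitions, and limit transitions are defined as for $\mathcal C$, now with all registers. A triple $(\Lambda,U,U')$ is a dense transition of $\mathcal D$ if each dense transition of $\mathcal A$ is anchored or refuted by it.

### 4.2 Correctness

**Lemma 4.1.** *No word is accepted by both $\mathcal A$ and $\mathcal D$.*

*Proof.* Label the cuts by an accepting run of $\mathcal D$, and let $\rho$ be a run of $\mathcal A$. As in Corollary 3.4, it suffices to show that $\rho$ is obedient on $K$.

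If it is not, Lemmas 3.1 and 2.2 give a perfect set $V$ such that $\rho$ is obedient on all blocks of $V$, but not on its hull. Passing to a portion, we may assume that $V$ is uniform for both runs. Let $(S,X,X')$ and $(\Lambda,U,U')$ be dense transitions that allow its two traces.

*Suppose that $(S,X,X')$ is anchored.* Let $\rho$ violate a claim of a register $y$ on $[c,d]$ within the hull. This interval does not lie in a block, so it contains the hull of a portion. Hence $y$ is stable in $\Lambda$ and $S\subseteq Q_y$.

By symmetry, assume that $X\subseteq y^-$ throughout $U$. Then $\rho$ lies in $y^-$ at all left points. Either $d$ is a left point, or $d\in(a,b]$ for a block $[a,b]$. In the second case, $\rho(a)\in y^-(a)\subseteq y^+(a)$, and $\rho$ is obedient on the block. In both cases $\rho(d)\in y^-(d)$, a contradiction.

*Suppose that $(S,X,X')$ is refuted.* On each block $[a,b]$, the run $\rho$ is an obedient $S$-run from $X$ to $X'$. We apply (P) and its mirror image.

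- If no cut in $(a,b)$ is marked, then $(0,s)\in\mathit{In}$ for every state $s$ visited on the block.
- If $z\in(a,b)$ is marked and $p=\rho(z)$, then $(p,s)\in\mathit{Out}$ for every $s$ visited on $[a,z]$, and $(p,s)\in\mathit{In}$ for every $s$ visited on $[z,b]$. In particular, $p\in\mathit{Via}$.

Every state of $S$ occurs in a block or at an inner point, and the states at inner points lie in $X\cap X'$. This excludes (R1).

If $\mathit{Via}=\emptyset$, then no block has a marked cut in its interior. Let $d$ be any cut in the interior of the hull, and let $\mu$ be its label. If $d$ is a left point, then $\rho(d)\in X_\mu$. Otherwise $\rho(d)\in f^0(\mu)$ by (P). Symmetrically, $\rho(d)\in g^0(\mu)\cup X'_\mu$. This excludes (R2). ∎

For the converse, we decompose a given word $w$.

**Pieces.** A *shuffle* of a finite set of types is a product over $\mathbb Q$ of nonempty words with these types, in which each type occurs densely. By the back-and-forth argument and Lemma 2.3, all shuffles of the same set have the same type.

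A perfect set $P$ is *homogeneous* if every type of one of its blocks occurs in each of its portions. Every perfect set has a homogeneous portion. If $P$ is homogeneous, $c$ is a right point, and $d>c$ is a left point, then $w[c,d]$ is a shuffle of the block types of $P$.

Start with $E=K$ and repeat the following transfinitely, taking intersections at limit stages. If $E$ has an isolated point, delete it. Otherwise, choose a homogeneous portion $P$ of $E$, call it a *piece*, and delete $P^\circ=P\setminus\{\min P,\max P\}$. Every step deletes a nonempty relatively open set, so $E$ becomes empty after countably many steps. We obtain two facts.

- **(F1)** Of two distinct pieces, the later one avoids the interior of the hull of the earlier one. In particular, the sets $P^\circ$ are disjoint.
- **(F2)** By Baire's theorem, every perfect set has a portion inside some $P^\circ$.

**Profiles.** The *profile* $\sigma(u)$ of a nonempty word is the set of tuples $(S,p,s,q)$ such that $S$ is a limit set and some $S$-run on $u$ leads from $p$ to $q$ and visits $s$. It is determined by the type of $u$. We write $\sigma(c,d)$ for $\sigma(w[c,d])$.

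For each limit set $S$ and each $s\in S$, form the Boolean matrix $\left(\begin{smallmatrix}R&R_s\\0&R\end{smallmatrix}\right)$ of dimension $2|S|$. Here $R$ records the $S$-runs on $u$, and $R_s$ records those that visit $s$. Concatenation multiplies these matrices. So the profiles form a finite semigroup, embedded in a product of Boolean matrix monoids.

The profile of $u$ also determines that of $u^\omega$. Indeed, $(S,p,s,q)\in\sigma(u^\omega)$ if and only if there are a transition $T\to q$ with $T\cup\{q\}\subseteq S$ and a state $r\in T$ such that

- some $S$-run on a positive power of $u$ leads from $p$ to $r$ and, unless $s=q$, visits $s$, and
- for each $t\in T$, some $T$-run on a positive power of $u$ leads from $r$ to $r$ and visits $t$.

The reverse power $u^{\omega^*}$ is symmetric. Thus both powers are defined on profiles, and they satisfy $(xy)^\omega=x(yx)^\omega$ and $(yx)^{\omega^*}=(xy)^{\omega^*}x$.

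**Levels.** All factors between two inner points of a piece have the same profile $e$. If $u$ is a shuffle, then $uu$, $u^\omega$, and $u^{\omega^*}$ are shuffles of the same types. Hence $e=ee=e^\omega=e^{\omega^*}$.

For an inner point $z$ of a piece, write $e(z)$ for this profile. Inner points accumulate at $z$ from both sides, so
$$\sigma(c,z)=\sigma(c,z)\,e(z)\quad\text{and}\quad\sigma(z,d)=e(z)\,\sigma(z,d)\qquad\text{for all }c<z<d.\tag{1}$$
Call two inner points $z<z'$ of pieces *equivalent* if $\sigma(z,z')=e(z)=e(z')$. By (1), if two of the three pairs among three such points are equivalent, then so is the third. We call the equivalence classes *levels*.

The inner points of a piece all lie in one level. A level $Z$ is contained in its *span* $(\inf Z,\sup Z)$. By (1), $\sigma(z,d)$ is the same for all $z\in Z$ below a cut $d$, and $\sigma(c,z)$ is the same for all $z\in Z$ above a cut $c$.

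**Lemma 4.2.** *Every cut lies in the spans of at most $3mn^2+1$ levels.*

*Proof.* We use Green's relations in the semigroup of profiles. Suppose that the spans of two distinct levels intersect. Then one level has a point $z$ between two points $z_1<z_2$ of the other. Put $e=e(z_1)$, $e'=e(z)$, and $x=\sigma(z_1,z)$. Then $x=exe'$ and $e=x\,\sigma(z,z_2)$, so $e\le_{\mathcal J}x\le_{\mathcal J}e'$.

Suppose that these three elements are $\mathcal J$-equivalent. As the semigroup is finite, $x\mathrel{\mathcal R}e$ and $x\mathrel{\mathcal L}e'$. So there is a $y$ with $xy=e$ and $yx=e'$. A familiar computation (cf. [CS15]) gives
$$e=(xy)^\omega=x(yx)^\omega=xe'=x,\qquad e'=(yx)^{\omega^*}=(xy)^{\omega^*}x=ex=x .$$
Then $z$ and $z_1$ are equivalent, a contradiction. Hence the levels whose spans contain a given cut yield a strict $\mathcal J$-chain of idempotents.

If $e=xe'y$ for idempotents $e$ and $e'$, then $e'yexe'$ is an idempotent that is $\mathcal J$-equivalent to $e$ and absorbs $e'$ on both sides. Working down the chain, we obtain equally many distinct idempotents with $e_ie_{i+1}=e_{i+1}e_i=e_{i+1}$.

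Jecker [Jec21, Theorem 2] proved that such a chain of distinct $N\times N$ Boolean matrices has at most $(N^2+N+2)/2$ members. Every step of our chain changes at least one component matrix. The number of steps is therefore at most $\sum_S|S|(2|S|^2+|S|)\le3mn^2$. ∎

**Lemma 4.3.** *$\mathcal D$ accepts every word that $\mathcal A$ rejects.*

*Proof.* *The labelling.* Name the levels by Lemmas 4.2 and 2.1(b). For each name, set the span bit on the spans of the levels with this name. For each piece $P$ of such a level, set the entry bit at its left points in $P^\circ$ and the exit bit at its right points in $P^\circ$. The marked cuts are then exactly the points of these levels.

For a forward probe, let $f^i(d)$ consist of the states reached at $d$ by an $S$-run from a source at some $c<d$, with no flag in $(c,d)$. Define $f^i_s(d)$ in the same way from the runs that visit $s$. Choose the least right values that the requirements on labels allow. These values are valid. Fill the backward probes symmetrically, and the other registers as in Corollary 3.4.

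By Lemma 3.3, only Condition 3 remains to be checked. Let $V$ be a uniform perfect set with trace $(\Lambda,U,U')$. By (F2), we may assume that $V\subseteq P^\circ$ for a piece $P$. Let $Z$ be the level of $P$, and use its name from now on. Then span is set throughout $\Lambda$, entry throughout $U$, and exit throughout $U'$.

Let $(S,X,X')$ be a dense transition of $\mathcal A$ for which (R1) and (R2) both fail. We show that it is anchored.

*Two observations.*

(A) Let $c<d$ be cuts with the entry and the exit bit, respectively, with no marked cut between them. If one of them lies in $P^\circ$, then $[c,d]$ is a block of $P$.

To see this, let $c\in P_1^\circ$ and $d\in P_2^\circ$. Neither piece has an inner point in $(c,d)$, so neither has any point there. Inner points accumulate at $\min P_2$ from above, so $\min P_2<c$. Likewise $\max P_1>d$. By (F1), $P_1=P_2$.

(B) If span is set at all cuts between a marked cut and a cut of $P^\circ$, then the marked cut belongs to $Z$. Otherwise, the right end of one of the two spans would lie strictly between the two cuts. By the choice of names, span is not set there.

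*Bridges.* A *bridge* is an $S$-run from $X$ at a left point of $P$ to $X'$ at a later right point of $P$. By (A), if $(0,s)\in\mathit{In}\cup\mathit{Out}$, then a bridge on a block of $P$ visits $s$.

Next let $p\in\mathit{Via}$ and $(p,s)\in\mathit{In}$. Fix an inner point $z$ of $V$, so that $z\in Z$. By uniformity, some left point $a<z$ of $V$ witnesses $(p,p)\in\mathit{Out}$, and some right point $b>z$ of $V$ witnesses $(p,s)\in\mathit{In}$. By (B), the witnessing runs end and start, respectively, in $p$ at points of $Z$. The profiles $\sigma(a,\cdot)$ and $\sigma(\cdot,b)$ do not depend on the choice of these points, so we may take both to be $z$. This gives a bridge through $z$ that visits $s$. The case $(p,s)\in\mathit{Out}$ is symmetric.

Since (R1) fails, every state of $S\setminus(X\cap X')$ is visited by a bridge.

Moreover, every block type of $P$ occurs among the blocks crossed by bridges. If $\mathit{Via}\ne\emptyset$, a bridge through $z$ crosses a portion of $P$, and this suffices. If $\mathit{Via}=\emptyset$, consider any block $[a,b]$ of $P$ inside the hull of $V$. The cut $a$ has the entry bit but not the exit bit. Also $f^0(a)=\emptyset$, because marked cuts accumulate below $a$. Since (R2) fails, $X$ meets $g^0(a)$. By (A), the block $[a,b]$ carries a bridge. By homogeneity, these blocks exhibit all block types.

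*Anchoring.* Choose finitely many bridges that together visit $S\setminus(X\cap X')$ and cross all block types. Let $u$ be a product of their words as in Lemma 2.4. Cutting the factors of $u$ into the blocks of $P$ shows that $u$ is a shuffle of the block types of $P$. Indeed, a portion of $P$ lies between any two blocks of the same factor, and copies of all chosen words lie between any two factors.

Thus $u$ has the same type as $w[c,d]$, for every right point $c$ and every later left point $d$ of $P$. By Lemma 2.4, every state of $X'$ at $c$ reaches every state of $X$ at $d$ by an $S$-run.

Finally, let $y$ be stable in $\Lambda$ with $S\subseteq Q_y$. Suppose that $X'$ meets $y^+$ in some label of $U'$, which occurs at a right point $c$ of $V$. By validity, $X\subseteq y^-(d)$ at all later left points $d$ of $V$. By uniformity, these points carry all labels of $U$. So $(S,X,X')$ is anchored. ∎

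**Corollary 4.4.** *$\mathcal D$ accepts exactly the countable words that $\mathcal A$ rejects.* ∎

### 4.3 Complexity

**Theorem 4.5.** *$\mathcal D$ has $2^{O(m^2n^4)}$ states.*

*Proof.* For one name and one dense transition $(S,X,X')$, the probes have $O(|S|^2)$ registers of $O(|S|)$ bits each. This sums to $O(mn^2)$ bits per name, and there are $O(mn^2)$ names. The remaining registers are counted in Theorem 3.5. ∎

The bound for scattered words does not extend to all countable words.

**Theorem 4.6.** *For every $k\ge2$, there is a plain automaton of weight $O(k)$ such that every automaton that complements it on all countable words has at least $2^{k^2}/(k^2+1)$ states.*

*Proof.* *The automaton.* There are $2k$ *channel* states $p_1,\dots,p_k,q_1,\dots,q_k$, which we also list as $r_1,\dots,r_{2k}$. Each channel $r$ has a *twin* $r'$. In addition, there are a *hub* $h$, an initial state $\iota$, and a final state $\varphi$. Let $S$ consist of the hub, the channels, and the twins.

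For each pair $(T,t)$ among $(S,h)$, $(\{\iota\},\iota)$, $(\{\varphi\},\varphi)$, and $(\{r,r'\},r)$ for the channels $r$, there are limit transitions $T\to t$ and $t\to T$. We also add $\iota\to S$ and $S\to\varphi$. The weight is $O(k)$.

The states $\iota$ and $\varphi$ loop on all letters. The other successor transitions are as follows.

- For $1\le i\le k$, the word $\alpha_i$ consists of $4k+1$ letters of its own, which carry exactly the transitions of the following runs. One run is $h,r_1',\dots,r_{2k}',r_1,\dots,r_{2k},p_i$. For each channel $r$, another run is in $r$ at the first $2k+1$ cuts, in $r'$ at the next $2k$ cuts, and in $r$ at the last cut. These runs do not meet before the last cut.
- The letter $\beta_i$ fixes all channels, and also leads from $q_i$ to $h$.
- For $M\subseteq\{1,\dots,k\}^2$, the letters $a_M$ and $b_M$ fix all channels. In addition, $a_M$ leads from $p_i$ to $p_j'$ if $(i,j)\in M$, and $b_M$ leads from $p_j'$ to $q_i$ if $(i,j)\notin M$.

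Let $W_{k+1}=\prod_M a_Mb_M$, where $M$ ranges over the sets of size $\lfloor k^2/2\rfloor$. There are at least $2^{k^2}/(k^2+1)$ such sets. For $i\le k$, let $W_i$ be the product over $\mathbb Q$ of copies of $\alpha_iW_{i+1}\beta_i$. A cut has *depth* $i$ if it is interior to a copy of $W_i$, but not to one of these factors of the copy.

*$W_1$ is rejected.* An accepting run must use $\iota\to S$, so it visits $h$. The hub is entered only by a letter $\beta_i$ or a limit, and it is left only by the first letter of some $\alpha_i$ or a limit. So it occurs only at cuts that have a depth.

Let $i$ be the greatest depth at which $h$ occurs, and consider a copy of $W_i$ with such an occurrence. That cut is a limit from at least one side, with limit set $S$. So $h$ occurs at two cuts of this copy. Between them, take a maximal $h$-free interval $(a,b)$ that contains the interior of a factor $\alpha_iW_{i+1}\beta_i$.

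Both $a$ and $b$ have depth $i$. They carry $h$, because $\iota$ is never re-entered and $\varphi$ is never left. The set $S$ is not a limit set of the run restricted to $[a,b]$. Hence $W_1[a,b]$ begins with $\alpha_i$ and ends with $\beta_i$, and between these two the run leads from $p_i$ to $q_i$.

Consider the cuts of this stretch that are not interior to a word $\alpha_j$ or a pair $a_Mb_M$. No twin can be entered at such a cut. The set $\{p_i\}\cup\{q_j\mid j\neq i\}$ is preserved by every $\alpha_j$, by every pair $a_Mb_M$, and by every $\beta_j$ on which the run avoids $h$. At a limit the limit set is some $\{r,r'\}$, so the state is constant on these cuts on that side of the limit. Taking the infimum of the counterexamples shows that the run stays in this set at all these cuts. So it does not reach $q_i$, a contradiction.

*Pumping.* Suppose that a complement has fewer states than there are sets $M$, and fix an accepting run on $W_1$. In each copy of $W_{k+1}$, the run has the same state in the middle of two different pairs $a_Mb_M$. Repeat the factor between these two cuts in every copy. By Lemma 2.3, the complement accepts the new word.

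Each modified copy contains a factor $a_{M'}b_M$ with $M'\not\subseteq M$. Choose $(i,j)\in M'\setminus M$ and give the copy the *colour* $i$. This copy has a run from $p_i$ to $q_i$.

For some $i$, there is a modified copy of $W_i$ in which every factor $\alpha_i\cdots\beta_i$ contains the colour $i$. Otherwise we could descend successively into factors that avoid the colours $1,2,\dots,k$, and would arrive at a copy of $W_{k+1}$ without a colour.

Define a run that is in $\iota$ up to the start of this copy of $W_i$, in $\varphi$ from its end on, and in $h$ at its cuts of depth $i$. On each factor, the run goes from $h$ through all of $S$ to $p_i$, changes once to $q_i$, and returns to $h$. Limits inside a factor have the limit set $\{p_i,p_i'\}$ or $\{q_i,q_i'\}$, and limits along the cuts of depth $i$ have the limit set $S$. So this is an accepting run of the original automaton, a contradiction. ∎

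Together with Corollary 4.4, these two theorems prove Theorem 1.1(1).

## 5. Emptiness and Logic

The emptiness test follows the pattern of Carton's test for scattered words [Car02], with one more rule.

**Proposition 5.1.** *Emptiness is decidable in time polynomial in the size of the transition table.*

*Proof.* Let $S$ and $T$ range over $Q$ and the limit sets. Compute the least transitive relations $R_S\subseteq S\times S$ that satisfy the following rules.

1. $R_S$ contains the successor transitions within $S$, and it contains $R_T$ for all $T\subseteq S$.
2. If $R_T=T\times T$ and $T\cup\{q\}\subseteq S$, then a transition $T\to q$ gives $T\times\{q\}\subseteq R_S$, and a transition $q\to T$ gives $\{q\}\times T\subseteq R_S$.
3. Let $(T,X,X')$ be a dense transition. If $R_T$ meets $X\times X'$, and every state of $T\setminus(X\cap X')$ lies on an $R_T$-path from $X$ to $X'$, then $X'\times X\subseteq R_T$.

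Every pair in $R_S$ is realised by an $S$-run on a nonempty word. For Rule 2 this follows by iterating a loop that visits all of $T$, and for Rule 3 it is Lemma 2.4.

Conversely, fix a run $\rho$. Consider the intervals within which $(\rho(c),\rho(d))\in R_S$ whenever $c<d$ and $S$ contains all states on $[c,d]$. By Rules 1 and 2, they form an inductive family.

Suppose that this family contains all blocks of a uniform perfect set, which is allowed by $(T,X,X')$. Then Rule 3 applies. Each cut of the hull is a right point or is connected within a block to a state of $X'$ at a right point, and symmetrically for left points. So the hull belongs to the family. By Lemma 2.2, the family therefore contains $K$.

Hence the language is nonempty if and only if $Q_0$ meets $F$ or $R_Q$ meets $Q_0\times F$. ∎

**Theorem 5.2.** *A language of countable words is accepted by an automaton if and only if it is definable in MSO.*

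*Proof.* Write MSO with set variables only. Its atomic formulas say that one set is contained in another, that a set carries only a given letter, or that all elements of one set precede all elements of another. Plain automata with at most two states accept these languages. Automata are closed under union by disjoint union, under projection by relabelling, and under complement by Corollary 4.4. This translates every formula into an automaton.

Conversely, by Lemma 2.3, the types of nonempty words form a finite semigroup with a product for all countable sequences, and acceptance depends only on the type. Carton, Colcombet, and Puppis [CCP18] proved that every language of countable words recognised by such a finite semigroup is MSO-definable. The empty word can be treated separately. ∎

This completes the proof of Theorem 1.1. The translation from MSO and the emptiness test use neither tree automata nor the results of [CCP18]. They thus give a proof, by automata on words, of Rabin's theorem that MSO is decidable over countable linear orders.

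## 6. Discussion

Büchi's approach to MSO, by nondeterministic word automata with an easy emptiness test and an exponential complementation, extends to all countable linear orders. On scattered orders, ranks retain the efficiency that they have on ω. On dense orders they cannot: nested Cantor sets force a complement to store a whole relation between states.

Three quantitative questions remain. For all countable words, the optimal exponent lies between $m^2$ and $m^6$. For scattered words, we have not determined its constant factor, as [Sch09] and [Yan08] did for Büchi automata. Finally, our limit and dense transitions are given by explicit conditions, and listing them can take space exponential in the number of states of the complement. Bounding the transitions as well as the states, as Schewe did for ω-words, is the natural next step.
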